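# Limits of Low-Gain Observer Design for Linear Aperiodic Sampled-Data Systems: A Volume Approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** The tradeoff between the size $\gamma$ of the output injection and the worst-case quadratic estimation cost is studied as $\gamma\to0$. The plant is detectable and has no exponentially unstable mode, and its largest Jordan block on the imaginary axis has size $m\ge1$. The sampling intervals vary in a nondegenerate range below a plant-dependent threshold. The best constant-gain continuous-discrete observer is shown to have cost of order $\gamma^{-(2m-1)}$. For single-output plants, the best hybrid observer of Ferrante and Seuret has cost of order $\gamma^{-\kappa}$, where $\kappa=\max\{m,\,1+2r(m-1)/m\}$ and $r$ is the largest multiplicity of a nonzero imaginary eigenvalue. No other fixed linear injection of the latest innovation has a smaller exponent. For several outputs, the exponent is at least $m$, and a rank condition ensuring equality is given. The orders are exact up to constants for plants without stable modes, and up to logarithms otherwise.

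**Index Terms.** Sampled-data systems, observer design, low gain, performance limitations.

## I. Introduction

### A. Motivation

An observer that feeds a controller should correct its estimate gently, because each correction reaches the actuators. With this in mind, Ferrante and Seuret [1] introduced an observer that applies part of the correction at the sampling instant and spreads the rest over the following interval. They tune it by trading a guaranteed quadratic cost against the norms of the gains, and they show a benefit on one example.

This raises three questions. How large can the benefit be? Does the design in [1] certify all of it? Could a different intersample injection do better? We address them in the regime of small gains, where the tradeoff is most severe.

### B. Problem Formulation

Consider the plant
$$\dot z=Az,\qquad y=Cz,\qquad z\in\mathbb R^n,\quad y\in\mathbb R^p .$$
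A *schedule* is a sequence of sampling times with $t_0=0$ and $h_k:=t_{k+1}-t_k\in[T_1,T_2]$, where $T_1>0$. With the innovation $\tilde y_k:=y(t_k)-C\hat z(t_k)$, we consider all observers of the form
$$
\begin{aligned}
\hat z(t_k^+)&=\hat z(t_k)+F\tilde y_k,\\
\dot{\hat z}(t)&=A\hat z(t)+G(t-t_k)\tilde y_k,\qquad t\in(t_k,t_{k+1}],
\end{aligned}\tag{1}
$$
where $G:[0,T_2]\to\mathbb R^{n\times p}$ is integrable. Two subclasses are of interest.

- *Continuous-discrete observers* have $G=0$.
- The *hybrid observers* of [1] inject $L\theta$, where $\dot\theta=H\theta$ and $\theta(t_k^+)=(I-CF)\tilde y_k$. Thus $G(s)=Le^{Hs}(I-CF)$, with $H\in\mathbb R^{p\times p}$.

The *size* of (1) is
$$|F|+\int_0^{T_2}|G(s)|\,ds .$$
It bounds the total correction per unit of innovation, so nothing is saved by replacing a jump with a fast transient. With $\varepsilon:=z-\hat z$, the *cost* is
$$
J:=\sup\Big(\int_0^\infty|\varepsilon(t)|^2dt+\sum_{k\ge0}|\varepsilon(t_k)|^2\Big),
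$$
where the supremum is over all schedules and all $|\varepsilon(0)|=1$. This is the cost of [1] with identity weights. Other positive definite weights change only the constants below.

Let $J_{\rm all}(\gamma)\le J_{\rm hyb}(\gamma)\le J_{\rm cd}(\gamma)$ be the infima of $J$ over general, hybrid, and continuous-discrete observers of size at most $\gamma$.

**Assumption 1.** The pair $(A,C)$ is detectable. The matrix $A$ has no eigenvalue with positive real part and at least one on the imaginary axis.

In the other cases the asymptotic problem is trivial. If the plant is undetectable, or exponentially unstable like the example in [1], then $J=\infty$ for small $\gamma$. If $A$ is Hurwitz, zero gain already has finite cost.

### C. Related work

Continuous-discrete observers for sporadic measurements are designed through linear matrix inequalities (LMIs) in [2]. Intersample output predictors were introduced in [3] and generalized in [4], and [1] combines the two mechanisms. Gains that depend on the elapsed time are used in [5]. For aperiodic sampling, these works give sufficient conditions. The recent sharp bounds of [6] concern the number of samples needed for reconstruction. We know of no earlier result that determines the gain–cost tradeoff under aperiodic sampling.

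Large transients under small gains are well known in continuous time [7], [8]. Burke and Overton [9] showed that a stability-preserving perturbation of size $\gamma$ splits a defective eigenvalue by at most order $\sqrt\gamma$. This is the mechanism behind our exponent $m$. The exponents $2m-1$ and $\kappa$ arise from the variation of the sampling intervals.

We borrow several tools: the inertia ellipsoid of a convex body [10], the parametric Lyapunov equation [11], and the treatment of the hold error by a small-gain argument [12]. The idea of weighting samples by the gaps between them, to compensate for uneven sampling, is familiar from signal reconstruction [13].

### D. Outline of the Proposed Solution

A small gain can remove only a small fraction of volume at each sample. We show that a stable family of matrices with this property is nearly orthogonal in one common inner product. For a continuous-discrete observer, two transition matrices differ by a piece of the open-loop flow. That flow must then be nearly orthogonal too, which forces a large overshoot. For a general observer, the same conclusion holds on $\ker C$, and a finer argument yields $\kappa$.

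The matching hybrid design makes the long Jordan blocks oscillate with light damping. The matrix $H$ reproduces their frequencies, which limits how strongly the schedule can excite these oscillations.

### E. Contribution and organization

Let $m$ be the size of the largest Jordan block of $A$ on the imaginary axis, zero included. The subspace
$$
\mathcal E_j:=\sum_{\lambda\in i\mathbb R}\ker(A-\lambda I)\cap\operatorname{range}(A-\lambda I)^j\subset\mathbb C^n
$$
is spanned by the eigenvectors of those imaginary-axis blocks whose size exceeds $j$. Let $r\in\{0,\dots,m\}$ be the least $j$ such that $C$ is injective on $\mathcal E_j$, and set
$$\kappa:=\max\Big\{m,\;1+\frac{2r(m-1)}m\Big\}.\tag{2}$$
If $p=1$, each imaginary eigenvalue has one block. Then $r$ is the largest multiplicity of a nonzero imaginary eigenvalue, or $0$ if there is none.

Let Assumption 1 hold and $T_1<T_2<T^*$. The threshold $T^*$ depends only on $(A,C)$ and is infinite when $r=0$. We prove the following, up to logarithmic factors when $A$ has stable modes.

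1. $J_{\rm cd}(\gamma)$ has order $\gamma^{-(2m-1)}$.
2. $J_{\rm hyb}(\gamma)$ and $J_{\rm all}(\gamma)$ lie between the orders $\gamma^{-m}$ and $\gamma^{-\kappa}$. Both have order $\gamma^{-\kappa}$ if $p=1$ or $r\le m/2$.
3. The cost and gain bounds certified by [1, Proposition 1] never improve on the exponent $2m-1$.

Section II proves the lower bounds. Section III gives the designs and the comparison with [1]. Section IV contains examples.

### F. Notation

The Euclidean norm and its induced matrix norm are denoted by $|\cdot|$. The symbol $\|\cdot\|$ denotes a norm given by another inner product $\langle\cdot,\cdot\rangle$, and also its operator norm. We write $a\lesssim b$ or $a=O(b)$ if $|a|\le cb$ for all sufficiently small values of the relevant parameter ($\gamma$, $\delta$ or $\alpha$). The constant $c$ and the smallness threshold depend only on $(A,C,T_1,T_2)$, and never on the observer. We write $a\asymp b$ if $a\lesssim b\lesssim a$.

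### G. Preliminaries on Contractions and Exponential Polynomials

**Lemma 1.** If $\Phi$ is a real Schur stable matrix, then
$$\sum_{j\ge0}|\Phi^jx|^2\ge\frac{|x|^2}{1-(\det\Phi)^2}.$$

*Proof.* The Gramian $W=\sum_j(\Phi^j)^{\mathsf T}\Phi^j\succeq I$ satisfies $\Phi^{\mathsf T}W\Phi=W-I$. Hence $(\det\Phi)^2=\det(I-W^{-1})\le1-1/\lambda_{\min}(W)$. ∎

The next lemma is a quantitative form of the classical fact that the isometries of a norm preserve its inertia ellipsoid.

**Lemma 2.** Let $\psi$ be a norm on $\mathbb R^n$ and $R:=(n+1)(n+2)/2$. There is an inner product norm with $\psi\le\|\cdot\|\le\sqrt R\,\psi$ and the following property. If $\psi(\Phi x)\le\psi(x)$ for all $x$ and $|\det\Phi|\ge1-\delta>0$, then
$$(1-R\delta)\|x\|^2\le\|\Phi x\|^2\le(1-\delta)^{-1}\|x\|^2 .$$

*Proof.* Let $B$ be the unit ball of $\psi$, normalize the measure so that $B$ has volume one, and put $\Sigma:=\int_Bxx^{\mathsf T}dx$.

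Suppose that $\max_Bu^{\mathsf T}x=1$, attained at $x_0$. For $s\in[0,1]$, the set $B\cap\{u^{\mathsf T}x\ge s\}$ contains $sx_0+(1-s)(B\cap\{u^{\mathsf T}x\ge0\})$. By symmetry, $B\cap\{|u^{\mathsf T}x|\ge s\}$ has volume at least $(1-s)^n$. Therefore
$$1\ge u^{\mathsf T}\Sigma u\ge\int_0^12s(1-s)^nds=1/R .$$
By duality, $\|x\|^2:=x^{\mathsf T}\Sigma^{-1}x$ satisfies $\psi\le\|\cdot\|\le\sqrt R\psi$. Moreover, $xx^{\mathsf T}\preceq R\Sigma$ on $B$.

Let $d:=|\det\Phi|$. Since $\Phi B\subset B$, we have $d\le1$ and
$$0\preceq\Sigma-d\,\Phi\Sigma\Phi^{\mathsf T}=\int_{B\setminus\Phi B}xx^{\mathsf T}dx\preceq(1-d)R\,\Sigma .$$
So the squared singular values of $\Sigma^{-1/2}\Phi\Sigma^{1/2}$ lie in $[1-R\delta,(1-\delta)^{-1}]$. ∎

Let $\mathcal V$ be the span of the constant function, the entries of $e^{At}$, and their pairwise products. It is a finite-dimensional space of analytic functions that depends only on $A$. The maximum modulus over a nondegenerate compact interval is a norm on $\mathcal V$, so it dominates every seminorm. This gives the following fact.

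**Fact 1.** Let $f\in\mathcal V$ be $O(\delta)$ on a fixed nondegenerate interval. Then $f$, $f'$ and $f''$ are $O(\delta)$ on $[0,1]$. So is the sum of the terms of $f$ with purely imaginary exponents.

## II. Modeling and Lower Bounds

### A. Modeling

The sampled error $x_k:=\varepsilon(t_k)$ obeys $x_{k+1}=\Phi_{h_k}x_k$, where
$$
\Phi_h=e^{Ah}-K(h)C,\qquad K(h)=e^{Ah}F+\int_0^he^{A(h-s)}G(s)\,ds=O(\gamma).
$$
Between samples $|\varepsilon(t)|\lesssim|x_k|$, so $J\asymp\sup\sum_k|x_k|^2$.

Throughout this section, fix an observer of size at most $\gamma$ with $J<\infty$. Its *overshoot* $Y\le\sqrt J$ is the supremum of the norms of all products of the matrices $\Phi_h$, including the empty product. The norm $\psi(x):=\sup|\Phi_{h_{k-1}}\cdots\Phi_{h_0}x|$, with the supremum over the same products, satisfies
$$|x|\le\psi(x)\le Y|x|,\qquad\psi(\Phi_hx)\le\psi(x).\tag{3}$$

### B. Necessary conditions for a small overshoot

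The following lemma converts near-isometry of the open-loop flow into a lower bound on $Y$.

**Lemma 3.** Let $(A,C)$ be observable and let all eigenvalues of $A$ be imaginary. Suppose that an inner product norm and a subspace $\mathcal N$ satisfy $|x|\lesssim\|x\|\lesssim Y|x|$ on $\mathbb R^n$ and
$$\varphi_x(t):=\|e^{At}x\|^2-\|x\|^2=O(\delta)\|x\|^2\qquad\forall x\in\mathcal N,\ t\in[0,1].\tag{4}$$

(a) If $\mathcal N=\mathbb R^n$, then $Y\gtrsim\delta^{-(m-1)}$.

(b) If $p=1$ and $\mathcal N=\ker C$, then $Y\gtrsim\delta^{-r(m-1)/m}$. The constant is uniform under small perturbations of $C$.

*Proof.* (a) Iterating (4) gives $\|e^{At}\|\lesssim1$ at $t=1/\delta$. Hence $Y\gtrsim|e^{A/\delta}|\gtrsim\delta^{-(m-1)}$.

(b) We may assume $r\ge1$.

*Step 1: the block structure of $A$.* The dual norm of the functional $C$ is $O(1)$. After multiplying $\|\cdot\|$ by it, $C$ has dual norm one, (4) still holds, and
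$$|Cx|\le\|x\|\lesssim Y|x|.\tag{5}$$
The bound $|x|\lesssim\|x\|$ is not used again. Choose orthonormal coordinates whose first entry is $Cx$, and write $A$ in them as
$$\begin{bmatrix}a&b^{\mathsf T}\\u&Z\end{bmatrix},\qquad g:=b+u .$$
Let $x=(0,x')$ be a unit vector. The coordinates of $e^{At}x$ belong to $\mathcal V$ and are $O(1)$ on $[0,1]$. Fact 1 gives $\|Ax\|\lesssim1$, so $b$ and $Z$ are $O(1)$. Fact 1 also shows that both of the following are $O(\delta)$:
$$
\tfrac12\varphi_x'(0)=x'^{\mathsf T}Zx',\qquad
\tfrac12\varphi_x''(0)=(b^{\mathsf T}x')(g^{\mathsf T}x')+x'^{\mathsf T}(Z+Z^{\mathsf T})Zx' .
$$
Now $a+\operatorname{tr}Z=\operatorname{tr}A=0$ and $|bg^{\mathsf T}+gb^{\mathsf T}|\ge|b||g|$. We conclude that
$$Z+Z^{\mathsf T}=O(\delta),\qquad a=O(\delta),\qquad|b||g|\lesssim\delta.\tag{6}$$

*Step 2: we may assume $\|A\|\lesssim1$.* Let $c_0\ge1$ be a constant bounding $|b|$. If $|u|>2c_0$, then $|g|\ge|u|/2$, so $|b||u|\lesssim\delta$. In that case, pass to the smaller norm in which $(Cx,\,x'/|u|)$ are orthonormal coordinates. This leaves $a$ and $Z$ unchanged, replaces $u$ by a unit vector, and replaces $b$ by $|u|b=O(\delta)$. So (5) and (6) still hold. Only these and $\|A\|\lesssim1$ are used below.

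Put $\mu:=\delta+|g|$, so that $\delta\le\mu\lesssim1$. By (6), for all $x$,
$$|CAx|\lesssim\frac\delta\mu\|x\|,\qquad|\langle Ax,x\rangle|\lesssim\mu|Cx|\,\|x\|+\delta\|x\|^2.\tag{7}$$

*Step 3: a small $\mu$ forces overshoot.* Let $i\omega$ be an eigenvalue of multiplicity $m$. By observability, there is $x$ with $|x|\lesssim1$ and $Ce^{At}x=t^{m-1}\cos\omega t$. Choose $t\ge1/\mu$ with $t=1/\mu+O(1)$ and $|\cos\omega t|=1$. By (7), $\|e^{At}x\|\lesssim\|x\|$. Then (5) gives
$$Y\gtrsim\mu^{-(m-1)}.\tag{8}$$

*Step 4: a large $\mu$ forces overshoot.* Now let $i\omega\ne0$ have multiplicity $r$, and let $\mathcal X:=\ker(A^2+\omega^2I)^r$. On this invariant subspace, $I=A\pi(A)$ for a fixed polynomial $\pi$. Since $\|A\|\lesssim1$, the first bound in (7) gives
$$|Cx|\lesssim(\delta/\mu)\|x\|\qquad\forall x\in\mathcal X.$$
The second bound then gives $|\langle Ax,x\rangle|\lesssim\delta\|x\|^2$ on $\mathcal X$.

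Take $x\in\mathcal X$ with $|x|\lesssim1$ and $Ce^{At}x=t^{r-1}\cos\omega t$. Choose $t\ge1/\delta$ with $t=1/\delta+O(1)$ and $|\cos\omega t|=1$. Then $\delta^{-(r-1)}\lesssim(\delta/\mu)\|e^{At}x\|\lesssim(\delta/\mu)Y$, that is,
$$Y\gtrsim\mu\,\delta^{-r}.\tag{9}$$

Multiplying (8) by the $(m-1)$th power of (9) gives $Y^m\gtrsim\delta^{-r(m-1)}$. The constants depend on $C$ only through $|C|$ and the lengths of the two chosen initial states. These stay bounded under small perturbations of $C$. ∎

### C. Lower bounds on the cost

**Theorem 1.** Let Assumption 1 hold. Put $\Theta(\gamma):=1$ if all eigenvalues of $A$ are imaginary, and $\Theta(\gamma):=(\log\frac1\gamma)^{-2(m-1)}$ otherwise. Then:

(i) $J_{\rm all}(\gamma)\gtrsim\gamma^{-m}$;

(ii) if $T_1<T_2$, then $J_{\rm cd}(\gamma)\gtrsim\Theta(\gamma)\,\gamma^{-(2m-1)}$;

(iii) if $T_1<T_2$ and $p=1$, then $J_{\rm all}(\gamma)\gtrsim\Theta(\gamma)\,\gamma^{-\kappa}$.

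*Proof.* Write $\Phi:=\Phi_{T_1}$.

**Case 1: all eigenvalues are imaginary.** Here $\det e^{Ah}=1$, so $\det\Phi_h=1+O(\gamma)$. Drive a unit initial error to a state of length at least $Y/2$, and sample with period $T_1$ from then on. Lemma 1 gives
$$J\gtrsim Y^2/\gamma.\tag{10}$$
Lemma 2 and (3) provide an inner product norm with
$$|x|\le\|x\|\lesssim Y|x|,\qquad\|\Phi_hx\|^2=(1+O(\gamma))\|x\|^2\quad\forall h\in[T_1,T_2].\tag{11}$$

(i) Let $q$ be the real monic polynomial whose roots are the distinct eigenvalues of $e^{AT_1}$, each taken once. Then $q(e^{AT_1})$ is nilpotent, and its $(m-1)$th power is nonzero. Since $\Phi=e^{AT_1}+O(\gamma)$,
$$\operatorname{tr}\big(q(\Phi)q(\Phi^{-1})\big)=O(\gamma),\qquad|q(\Phi)^{m-1}|\gtrsim1 .$$
Let $*$ denote the adjoint for the new inner product. By (11), $\|\Phi\|\lesssim1$ and $\|\Phi^{-1}-\Phi^*\|\lesssim\gamma$. Hence $\|q(\Phi)\|^2\le\operatorname{tr}(q(\Phi)q(\Phi)^*)=O(\gamma)$. It follows that
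$$1\lesssim|q(\Phi)^{m-1}|\lesssim Y\|q(\Phi)\|^{m-1}\lesssim Y\gamma^{(m-1)/2},$$
and (10) gives (i).

(ii) When $G=0$, we have $\Phi_h=e^{A(h-T_1)}\Phi$, and $\Phi$ is invertible. By (11), $\varphi_x=O(\gamma)\|x\|^2$ on $[0,T_2-T_1]$ for every $x$. Fact 1 extends this to $[0,1]$. Lemma 3(a) and (10) give (ii).

(iii) On $\ker C$, we have $\Phi_h=e^{Ah}$ for every observer (1). By (11) and Fact 1, (4) holds with $\mathcal N=\ker C$ and $\delta=\gamma$. Lemma 3(b), (10) and item (i) give (iii).

**Case 2: stable modes are present.** The observer may inject into the stable modes and use them as memory, so they cannot simply be discarded.

A fixed change of coordinates alters sizes and costs only by constant factors. We may thus take $A=\operatorname{diag}(A_c,A_s)$ and $C=[C_c\ C_s]$, where $A_c$ has imaginary spectrum and $A_s$ is Hurwitz. Fix $\varrho<1$ larger than the spectral radius of $e^{A_sT_1}$. Let $\Pi$ be the spectral projection of $\Phi$ for the eigenvalues of modulus greater than $\varrho$. Integrating the resolvent over the circle of radius $\varrho$ gives
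$$\Pi=\operatorname{diag}(I,0)+O(\gamma),\qquad|\Phi^k(I-\Pi)|\lesssim\varrho^k .$$
Thus $\mathcal S:=\operatorname{range}\Pi$ is a graph $x_s=Wx_c$ with $W=O(\gamma)$. Parametrize it by $\iota x_c:=\Pi(x_c,0)$. In this parametrization, $\Pi\Phi_h|_{\mathcal S}=e^{A_ch}+O(\gamma)$.

We first recover (10). Along any trajectory from a unit initial error, the stable component is $O(1+\gamma Y)$, and hence so is $(I-\Pi)x_k$. If $Y$ exceeds a large constant, some reachable state therefore has $|\Pi x_k|\ge Y/4$. Otherwise, a unit initial error in $\mathcal S$ has $|\Pi x_0|\gtrsim Y$. In both cases, continue with period $T_1$ and apply Lemma 1 to $\Phi|_{\mathcal S}$. This proves (10).

The argument for (i) now applies unchanged to $\Phi|_{\mathcal S}$ and $\psi|_{\mathcal S}$.

For (ii) and (iii), we may assume $Y\le\gamma^{-m}$, by (10). Choose an integer $k\asymp\log(1/\gamma)$ with $Y\varrho^k\le\gamma$, and put $\delta:=k\gamma$. For $x\in\mathcal S$, (3) gives
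$$\psi(\Phi^k\Pi\Phi_hx)\le\psi(\Phi^k\Phi_hx)+Y|\Phi^k(I-\Pi)\Phi_hx|\le(1+O(\gamma))\psi(x).$$
Apply Lemma 2 on $\mathcal S$ to $\Phi^k$, and to $\Phi^k\Pi\Phi_h$ divided by this factor $1+O(\gamma)$. Both have determinant $1+O(\delta)$. We obtain an inner product norm on $\mathcal S$ with $|x|\le\|x\|\lesssim Y|x|$ and
$$\|\Pi\Phi_hx\|^2=(1+O(\delta))\|x\|^2 .$$

As in Case 1, the function $\|\Pi e^{At}x\|^2-\|x\|^2$ is then $O(\delta)\|x\|^2$ on a fixed nondegenerate interval. This holds for all $x\in\mathcal S$ in (ii), and for all $x\in\mathcal S\cap\ker C$ in (iii). The function belongs to $\mathcal V$, and its terms with imaginary exponents sum to
$$\|\iota e^{A_ct}x_c\|^2-\|x\|^2 .$$
By Fact 1, this sum is $O(\delta)\|x\|^2$ on $[0,1]$. At $t=0$, this says $\|\iota x_c\|^2=(1+O(\delta))\|x\|^2$.

Hence the norm $\|\iota\,\cdot\|$ satisfies (4) for $A_c$. The subspace $\mathcal N$ is the whole space in (ii), and $\ker(C_c+C_sW)$ in (iii). Lemma 3 with $\delta\asymp\gamma\log(1/\gamma)$, together with (10) and (i), completes the proof. ∎

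## III. Observer Design

For the upper bounds, it suffices to treat observable plants with imaginary spectrum. Indeed, design the gains for $(A_c,C_c)$ and leave the stable modes uncorrected. Their error decays geometrically and enters the remaining recursion as a geometrically decaying additive input. By superposition and the triangle inequality in $\ell^2$, the cost grows by at most a constant factor. The designs below use this reduction.

### A. Guaranteed Cost Hybrid Design

**Theorem 2.** Let Assumption 1 hold. There is $T_a\in(0,\infty]$, depending only on $(A,C)$ and infinite if $r=0$, such that $T_2<T_a$ implies
$$J_{\rm hyb}(\gamma)\lesssim\gamma^{-\kappa}.$$
The bound is achieved with $F=0$ and with $H$ independent of $\gamma$.

*Proof.* Let $c\in(0,1]$ be a constant to be fixed below. For $0<\alpha\le c^2$, put
$$\mu:=\min\{\alpha^{r/m},\,c\sqrt\alpha\}\ge\alpha .$$
In Steps 1–3, the implied constants depend only on $(A,C)$.

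*Step 1: the gains.* Choose a Jordan basis $v_{b,j}$ that is real for the eigenvalue zero and conjugate for conjugate eigenvalues. Block $b$ has eigenvalue $\lambda_b$, size $\ell_b$, and eigenvector $v_{b,1}$. Call it *long* if $\ell_b>r$. Set $\nu_b:=\mu$ for long blocks and $\nu_b:=\alpha$ for the others.

Since $C$ is injective on $\mathcal E_r$, there is a real matrix $H$ with
$$HCv_{b,1}=\lambda_bCv_{b,1}\quad\text{for every long block }b.\tag{12}$$
By observability, $C$ is injective on each eigenspace. So there are row vectors $f_b$, chosen with the same conjugate symmetry as the basis, such that $f_bCv_{b,1}=1$ and $f_bCv_{b',1}=0$ for the other blocks $b'$ with $\lambda_{b'}=\lambda_b$.

Define the real vector $l_b=O(1)$ by
$$s^{\ell_b}+\sum_{j=1}^{\ell_b}l_{b,j}s^{\ell_b-j}=\prod_{j=1}^{\ell_b}\Big(s+\frac\alpha{\nu_b}-i\Big(j-\frac{\ell_b+1}2\Big)\Big),\tag{13}$$
and take
$$F:=0,\qquad L:=\sum_b\sum_{j=1}^{\ell_b}\nu_b^{\,j}\,l_{b,j}\,v_{b,j}f_b .$$
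The matrix $L$ is real. The imaginary parts of the roots in (13) sum to zero, so $\nu_bl_{b,1}=\ell_b\alpha$. The terms with $j\ge2$ are $O(\mu^2)$. Thus $|L|\lesssim\alpha$.

*Step 2: the matrix $A-LC$.* Let $D$ have columns $(\nu_b^{\,j}/\mu)v_{b,j}$. Since $\mu^m\le\alpha^r$,
$$|D|\lesssim1,\qquad|D^{-1}|\lesssim\mu^{1-m}+\mu\alpha^{-r}\lesssim\mu^{1-m}.\tag{14}$$
Let $N_b$ be the upper shift matrix of size $\ell_b$, and let $e_1$ be the first unit vector. The parts belonging to block $b$ are
$$
(D^{-1}AD)_b=\lambda_bI+\nu_bN_b,\qquad(D^{-1}L)_b=\mu\,l_bf_b,\qquad(CD)_b=\frac{\nu_b}\mu Cv_{b,1}e_1^{\mathsf T}+O(\mu).
$$
Consequently,
$$\tilde A:=D^{-1}(A-LC)D=\Lambda+M+E+O(\mu^2).\tag{15}$$
Here $\Lambda=\operatorname{diag}(\lambda_bI)$ and $M=\operatorname{diag}\big(\nu_b(N_b-l_be_1^{\mathsf T})\big)=O(\mu)$. The matrix $E=O(\mu)$ has nonzero blocks $E_{bb'}$ only where $\lambda_b\ne\lambda_{b'}$.

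The bounded matrix $N_b-l_be_1^{\mathsf T}$ has characteristic polynomial (13). Its eigenvalues are at least one unit apart, so its spectral projections are bounded. Since $\Lambda$ commutes with $M$, we get $|e^{(\Lambda+M)t}|\lesssim e^{-\alpha t}$.

Put $X_{bb'}:=E_{bb'}/(\lambda_{b'}-\lambda_b)$ where $\lambda_b\ne\lambda_{b'}$, and $X_{bb'}:=0$ elsewhere. Then $X=O(\mu)$ and $\Lambda X-X\Lambda=-E$, so
$$(I+X)^{-1}\tilde A(I+X)=\Lambda+M+O(\mu^2).$$
As $\mu^2\le c^2\alpha$, Grönwall's inequality gives, for every sufficiently small $c$,
$$|e^{\tilde At}|\lesssim e^{-\alpha t/2},\qquad t\ge0.\tag{16}$$

*Step 3: the hold error.* Let $\xi:=D^{-1}\varepsilon$ and, as in [1], $\tilde\theta:=C\varepsilon-\theta$. Then $\xi$ is continuous, $\tilde\theta(t_k^+)=0$, and between samples
$$\dot\xi=\tilde A\xi+D^{-1}L\tilde\theta,\qquad\dot{\tilde\theta}=(H+CL)\tilde\theta+(CA-HC-CLC)D\xi .$$
By (12), $CA-HC$ annihilates the first column of each long block of $D$. The other columns of long blocks are $O(\mu)$, and the columns of the remaining blocks are $O(\alpha/\mu)$. So the coefficient of $\xi$ in the second equation is $O(\eta)$, where
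$$\eta:=\mu\ \text{ if }r=0,\qquad\eta:=\mu+\alpha/\mu\ \text{ if }r\ge1 .$$

Let $\Xi(t):=\max_{s\le t}e^{\alpha s/4}|\xi(s)|$. Integrating the second equation from the last sample gives
$$|\tilde\theta(t)|\le c_1T_2e^{c_1T_2}\eta\,e^{-\alpha t/4}\,\Xi(t).$$
Insert this into the first equation, and use (16) and $|D^{-1}L|\lesssim\mu$. The result is
$$\Xi(t)\le c_2|\xi(0)|+c_2T_2e^{c_2T_2}\,\frac{\mu\eta}\alpha\,\Xi(t),$$
where $c_1$ and $c_2$ depend only on $(A,C)$.

If $r\ge1$, then $\mu\eta/\alpha\le2$. The coefficient of $\Xi(t)$ on the right is then at most $1/2$ for all $T_2$ below some $T_a>0$. If $r=0$, then $\mu\eta/\alpha\le c^2$, and the same holds for any given $T_2$ after decreasing $c$. In both cases, $\Xi(t)\le2c_2|\xi(0)|$.

*Step 4: size and cost.* By (14),
$$|\varepsilon(t)|\lesssim\mu^{1-m}e^{-\alpha t/4}|\varepsilon(0)|$$
on every schedule. Since $\mu\asymp\alpha^{\max\{r/m,\,1/2\}}$, we obtain $J\lesssim\mu^{2-2m}/\alpha\asymp\alpha^{-\kappa}$. The size of the observer is $O(\alpha)$, so it remains to take $\alpha$ equal to a small constant times $\gamma$. ∎

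### B. Continuous-Discrete Design

**Proposition 1.** Let Assumption 1 hold. There is $T_b\in(0,\infty]$, depending only on $(A,C)$ and infinite if $r=0$, such that $T_2<T_b$ implies $J_{\rm cd}(\gamma)\lesssim\gamma^{-(2m-1)}$.

*Proof.* We first show that, for $x\ne0$, the output $Ce^{At}x$ cannot vanish on a whole schedule.

Each component $f$ of this output solves a fixed equation $f^{(n)}=\sum_{j<n}a_jf^{(j)}$. Suppose that $f$ has $n$ zeros in an interval of length $\tau\le1$. Rolle's theorem gives $\max|f^{(j)}|\le\tau\max|f^{(n)}|$ on that interval, for all $j<n$. So $f\equiv0$ if $\tau\sum|a_j|<1$. By observability, the claim follows for small $T_2$.

If $r=0$, no restriction on $T_2$ is needed. The leading term of $e^{At}x$ is $t^dv(t)$, where $v(t)\in\mathcal E_0$ is bounded away from zero. Since $C$ is injective on $\mathcal E_0$, the output is nonzero for all large $t$.

The unit sphere and the set $[T_1,T_2]^{\mathbb N}$ are compact. Hence there is $N_0$ such that $\sum_{k<N_0}|Ce^{At_k}x|^2\gtrsim|x|^2$ on every schedule. For $|F|\le1$, the error on a window $[t_k,t_{k+N_0}]$ differs from the free response by $O(\sum_{j=k}^{k+N_0-1}|\tilde y_j|)$. Therefore
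$$\sup_{[t_k,t_{k+N_0}]}|\varepsilon|^2+\int_{t_k}^{t_{k+N_0}}|C\varepsilon|^2dt\le c_3\sum_{j=k}^{k+N_0-1}|\tilde y_j|^2,\tag{17}$$
with $c_3$ independent of $F$.

Following [11], let
$$P:=\int_0^\infty e^{-2\alpha t}e^{-A^{\mathsf T}t}C^{\mathsf T}Ce^{-At}dt,\qquad\text{so that}\qquad A^{\mathsf T}P+PA=C^{\mathsf T}C-2\alpha P .$$
Then $|P|\lesssim\alpha^{-(2m-1)}$. Multiplying the equation by $P^{-1}$ and taking traces gives $\operatorname{tr}(CP^{-1}C^{\mathsf T})=2n\alpha$. By observability and Lemma 1,
$$x^{\mathsf T}Px\gtrsim\sum_{j\ge0}|e^{-(A+\alpha I)j}x|^2\gtrsim|x|^2/\alpha .$$
So $F:=(c_3+1)P^{-1}C^{\mathsf T}$ satisfies $|F|\lesssim|P^{-1/2}|\,|P^{-1/2}C^{\mathsf T}|\lesssim\alpha$.

Let $V:=\varepsilon^{\mathsf T}P\varepsilon$. Between samples, $\dot V\le|C\varepsilon|^2$. For small $\alpha$, the $j$th jump decreases $V$ by at least $(c_3+1)|\tilde y_j|^2$. By (17), $V$ decreases over each window by at least the sum of its $|\tilde y_j|^2$. Summing over consecutive windows and using (17) again gives $J\lesssim|P|$. Take $\alpha$ equal to a small constant times $\gamma$. ∎

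**Remark 1.** Every excess over the exponent $m$ is caused by the variation of the sampling intervals. Let $T_1=T_2=T$, and suppose that distinct imaginary eigenvalues $\lambda$ have distinct values $e^{\lambda T}$. Build $L$ as in Theorem 2, but with $\nu_b=\mu=c\sqrt\alpha$ for every block, and use $F=TL$ and $G=0$. By (15),
$$D^{-1}\Phi_TD=e^{(\Lambda+M)T}+Te^{\Lambda T}E+O(\mu^2).$$
A similarity $I+O(\mu)$ removes the middle term as before, now with denominators $e^{\lambda_{b'}T}-e^{\lambda_bT}$. For small $c$, this gives $|\Phi_T^k|\lesssim\mu^{1-m}e^{-\alpha Tk/2}$. With Theorem 1(i), we get $J_{\rm cd}(\gamma)\asymp J_{\rm all}(\gamma)\asymp\gamma^{-m}$.

### C. Optimality and Comparison with the LMI Design

Put $T^*:=\min\{T_a,T_b\}$, and note that $\kappa=m$ when $r\le m/2$. Theorems 1 and 2 and Proposition 1 combine into the main result.

**Corollary 1.** Let Assumption 1 hold and $T_1<T_2<T^*$. Then
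$$\Theta(\gamma)\,\gamma^{-(2m-1)}\lesssim J_{\rm cd}(\gamma)\lesssim\gamma^{-(2m-1)} .$$
If, in addition, $p=1$ or $r\le m/2$, then
$$\Theta(\gamma)\,\gamma^{-\kappa}\lesssim J_{\rm all}(\gamma)\le J_{\rm hyb}(\gamma)\lesssim\gamma^{-\kappa}.$$
For any $p$, the ratio $J_{\rm cd}(\gamma)/J_{\rm hyb}(\gamma)$ tends to infinity whenever $m\ge2$ and $r<m$.

We now compare this with the design in [1, Proposition 1]. For a fixed cost weight $Q_F\succ0$, its matrix inequalities imply
$$P_1(A-LC)+(A-LC)^{\mathsf T}P_1+Q_F\prec0,\qquad L^{\mathsf T}P_1L\preceq\gamma_1I,\qquad P_1\succ0.\tag{18}$$
The cost that it certifies for unit initial errors is $\lambda_{\max}(P_1)$. The bound on $|L|$ that its gain constraint certifies is $\gamma:=(\gamma_1/\lambda_{\min}(P_1))^{1/2}$.

**Proposition 2.** Under Assumption 1, (18) implies $\lambda_{\max}(P_1)\gtrsim\lambda_{\min}(Q_F)\,\gamma^{-(2m-1)}$.

*Proof.* By the Cauchy–Schwarz inequality, $x^{\mathsf T}P_1LCx\le\gamma|C|\,x^{\mathsf T}P_1x$. So the first inequality in (18) still holds when $LC$ is replaced by $\gamma|C|I$. Integrating it gives
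$$P_1\succeq\int_0^\infty e^{-2\gamma|C|t}e^{A^{\mathsf T}t}Q_Fe^{At}dt .$$
Take traces and use $|e^{At}|\gtrsim t^{m-1}$. ∎

The certified exponent is thus no better than that of observers without intersample injection. Proposition 2 concerns the certificate only, since the gains returned by the LMIs may perform better than it guarantees.

## IV. Examples

Table I lists observable plants with one Jordan block per eigenvalue, sampled with $T_1<T_2<T^*$. All orders are exact up to constants. In the last row, $C$ is injective on the plane spanned by the two eigenvectors.

| $\det(sI-A)$ | $p$ | $r$ | Exponent of $J_{\rm cd}$ | Exponent of $J_{\rm hyb}$ and $J_{\rm all}$ |
|---|---|---|---|---|
| $s^m$ | 1 | $0$ | $2m-1$ | $m$ |
| $s^2(s^2+1)$ | 1 | $1$ | $3$ | $2$ |
| $s^3(s^2+1)^2$ | 1 | $2$ | $5$ | $11/3$ |
| $(s^2+1)^m$ | 1 | $m$ | $2m-1$ | $2m-1$ |
| $(s^2+1)^m$ | 2 | $0$ | $2m-1$ | $m$ |

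*Table I. Exponents of the optimal cost as a power of $1/\gamma$.*

The first row holds for all $0<T_1<T_2$. The proofs show that, for a chain of integrators, intersample injection lowers the least overshoot from order $\gamma^{-(m-1)}$ to its square root. For the double integrator with measured position, the design of Theorem 2 is
$$F=0,\qquad H=0,\qquad L=\begin{bmatrix}2\alpha\\ \alpha^2+c^2\alpha/4\end{bmatrix}.$$
Its cost has order $\gamma^{-2}$. Every continuous-discrete observer of the same size has cost at least of order $\gamma^{-3}$, however small the fixed difference $T_2-T_1>0$ may be.

The third row shows that the optimal exponent need not be an integer. A faster oscillation of the integrator chain lowers its own overshoot, as in (8). It also makes the chain more sensitive to the oscillator modes that share the output, as in (9). The exponent $11/3$ balances the two effects.

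In the fourth row, no injection in (1) improves the exponent. With a second output, (12) can be solved with $H$ similar to a rotation generator, and the exponent drops to $m$.

## V. Conclusion

The optimal low-gain cost exponent has been determined for single-output plants that satisfy Assumption 1 and are sampled with $T_1<T_2<T^*$. The architecture of Ferrante and Seuret admits an improvement from the exponent $2m-1$, the best that their design certifies, to the exponent $\kappa$ in (2). No observer of the form (1) can go further.

Several questions remain open. For $p\ge2$ and $r>m/2$, the exponent is only shown to lie between $m$ and $\kappa$. The upper bounds do not cover long sampling intervals when $r\ge1$. We also do not know whether the logarithmic factor in Theorem 1 is needed when stable modes are present.

## References

[1] F. Ferrante and A. Seuret, "Observer design for linear aperiodic sampled-data systems: A hybrid systems approach," *IEEE Control Systems Letters*, vol. 6, 2022. arXiv:2102.10652.

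[2] F. Ferrante, F. Gouaisbaut, R. G. Sanfelice, and S. Tarbouriech, "State estimation of linear systems in the presence of sporadic measurements," *Automatica*, vol. 73, 2016.

[3] I. Karafyllis and C. Kravaris, "From continuous-time design to sampled-data design of observers," *IEEE Trans. Automat. Control*, vol. 54, 2009.

[4] F. Ferrante, F. Gouaisbaut, R. G. Sanfelice, and S. Tarbouriech, "$\mathcal L_2$ state estimation with guaranteed convergence speed in the presence of sporadic measurements," *IEEE Trans. Automat. Control*, vol. 64, 2019.

[5] A. Sferlazza, S. Tarbouriech, and L. Zaccarian, "State observer with Round-Robin aperiodic sampled measurements with jitter," *Automatica*, vol. 129, 2021.

[6] J. Baranowski, "Beyond observability: Sharp sample bounds for minimax state reconstruction," arXiv:2610.26326, 2026.

[7] Z. Lin, *Low Gain Feedback*. Springer, 1999.

[8] B. T. Polyak and G. Smirnov, "Large deviations for non-zero initial conditions in linear systems," *Automatica*, vol. 74, 2016.

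[9] J. V. Burke and M. L. Overton, "Stable perturbations of nonsymmetric matrices," *Linear Algebra Appl.*, vol. 171, 1992.

[10] V. D. Milman and A. Pajor, "Isotropic position and inertia ellipsoids and zonoids of the unit ball of a normed $n$-dimensional space," in *Geometric Aspects of Functional Analysis*, Lecture Notes in Math. 1376. Springer, 1989.

[11] B. Zhou, G. Duan, and Z. Lin, "A parametric Lyapunov equation approach to the design of low gain feedback," *IEEE Trans. Automat. Control*, vol. 53, 2008.

[12] L. Mirkin, "Some remarks on the use of time-varying delay to model sample-and-hold circuits," *IEEE Trans. Automat. Control*, vol. 52, 2007.

[13] K. Gröchenig, "Reconstruction algorithms in irregular sampling," *Math. Comp.*, vol. 59, 1992.
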